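\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator*{\esslimsup}{ess\,lim\,sup}

\begin{document}

\title{Uncomputability of martingale optimal transport\\ and related hedging problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no algorithm approximates the value of the two-marginal martingale optimal transport problem in $\R^3$. This holds for one fixed piecewise affine payoff and for marginals which are given exactly, as rational mixtures of a bounded number of atoms and uniform distributions on segments. The values of such problems are precisely the upper semicomputable real numbers, and the convex order between such marginals is undecidable. The same results hold for two assets $X,Y$ when the laws of $X$, $Y$, $X+Y$ and $Y-X$ are prescribed histograms. As a consequence, there is a single problem on which the neural network method of Eckstein and Kupper converges, but more slowly than every computable rate.
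\end{abstract}

\section{Introduction}

This paper asks whether the value
\[
\phi(f)=\sup_{\mu\in\cQ}\int f\,d\mu
\]
can be computed when $\cQ$ is a set of probability measures defined by marginal and martingale constraints. Eckstein and Kupper \cite{EK} introduced a general method for such problems. They write $\phi(f)$ as a superhedging price, restrict the hedges to neural networks of width $m$, and replace the superhedging inequality by a penalty with factor $\gamma$ and reference measure $\theta$. Under mild assumptions, the resulting values $\phi^m_{\theta,\gamma}(f)$ converge to $\phi(f)$. Their analysis bounds the error due to $\gamma$, but leaves open how large $m$ must be for a given accuracy. Without this information one cannot tell when to stop.

We show that the missing bound does not exist, for this method or for any other. The main example is martingale optimal transport \cite{BHP,GHT} in its most basic form: one period, two given marginals and no further constraint. To every computer program which tosses coins we assign two explicit marginals on $\R^3$ such that, for a payoff $f$ which does not depend on the program,
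\begin{equation}\label{eq:intro}
\phi(f)=\text{the probability that the program runs forever}.
\end{equation}
The second example has no martingale constraint and uses only one-dimensional marginals with bounded densities. There $\cQ$ is the set of joint laws of two assets which are calibrated to all call options on each asset, on their sum and on their difference, and $f$ is a call option on another basket.

\paragraph{Summary of the approach}
The proof passes through a system of three linear equations
\[
\sum_{e=1}^E (a_{e,i})_\#\alpha_e=\rho_i,\qquad i=0,1,2,
\]
for finitely many unknown measures $\alpha_e$ on $[0,1]$, where the $a_{e,i}$ are affine maps. First, we show that one such system simulates a universal machine. The memory of the machine is an integer $N$, and we store the probability of running forever as the value of a density near the point $1/N$. Densities are only defined almost everywhere, and the errors in locating $1/N$ grow during the computation. We control them with auxiliary densities which vanish at the relevant points and are small only on rapidly shrinking intervals.

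Second, we realize the solutions of any such system as the elements of a set $\cQ$. The difficulty is that marginal constraints give no direct control over the support of a measure. We choose marginals for which a hedge of price zero confines all elements of $\cQ$ to finitely many segments, and leaves exactly the freedom described by the system. In the martingale case, each starting point is forced to split among the four corners of a trapezoid, and different trapezoids interact through shared corners.

\paragraph{Computation of hedging functionals: Related literature}
Classical optimal transport with a Lipschitz cost is Lipschitz in the marginals, so it can be computed by discretization. Rates for its penalized versions are given in \cite{EN}. For martingale optimal transport, Guo and Ob\l\'oj \cite{GO} give linear programs which converge in every dimension, with a rate for two marginals on the line. The value is continuous in the marginals on the line \cite{BP,W}, but not in higher dimension \cite{BJ}. The strongest quantitative results in higher dimension that we know of are due to Mattesini and Wiesel \cite{MW} and to Chen, Xu and Zhang \cite{CXZ}. They obtain polynomial rates under nondegeneracy conditions, such as the existence of a martingale coupling whose density with respect to the product of the marginals is bounded above and away from zero.

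On the negative side, multi-marginal transport \cite{AB} and the reconstruction of lattice sets from three projections \cite{GGP} are NP-hard, but these are finite problems. Uncomputability results such as \cite{LBK} concern optimizers, with inputs that are known only through approximations. For inputs of that kind, the discontinuity found by Br\"uckerhoff and Juillet \cite{BJ} is already an obstruction. It is no obstruction for exact inputs: their marginals have finite support, so their problems are finite linear programs.

Several of our ingredients have a history. Storing counters as exponents of primes goes back to Minsky \cite{M}, and piecewise affine maps are used to simulate machines in \cite{KCG}. The reduction to three equations is a continuous counterpart of the universality of three-way transportation problems \cite{DO}. Our planar construction uses the switching components of discrete tomography. That irreducible components of martingale couplings can compete for mass on their boundaries is known from \cite{DT,OS}. The description of all possible values is modelled on the theorem of Hochman and Meyerovitch \cite{HM} on entropies of shifts of finite type.

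\paragraph{Contribution}
Theorem \ref{thm:main} establishes \eqref{eq:intro} for both examples. Theorem \ref{thm:cons} deduces that $\phi(f)$ cannot be approximated to a fixed accuracy, determines exactly which numbers occur as values, and shows that the condition in Strassen's theorem \cite{S} is undecidable in $\R^3$. Theorem \ref{thm:slow} gives a single instance on which the penalization error is at most $1/\gamma$, while the error due to the networks eventually exceeds every computable sequence that decreases to zero. Thus the convergence theorem of \cite{EK} has no quantitative version in its stated generality, and an assumption like those in \cite{MW,CXZ} is needed for any computable rate at all.

\paragraph{Structure of the paper}
Section \ref{sec2} states the main results and the two reductions behind them. Section \ref{sec3} treats neural networks. Section \ref{sec4} gives two applications and describes the cases which remain open. The proofs are in Section \ref{sec5}, and Appendix \ref{app} lists the facts from computability theory that we use.

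\section{Computability of hedging functionals}\label{sec2}

Let $\lambda$ be Lebesgue measure on $[0,1]$, and write $\ell_\#\mu$ for the image of $\mu$ under a map $\ell$. A probability measure on $\R^d$ is \emph{polygonal} if it is a convex combination, with rational weights, of finitely many measures $\ell_\#\lambda$, where $\ell:[0,1]\to\R^d$ is affine with rational coefficients. We call these measures its \emph{pieces}. A \emph{histogram} is a polygonal measure on $\R$ without atoms. A \emph{payoff} is a function obtained from rational affine functions by finitely many maxima and minima. Each of these objects is described exactly by finitely many integers, and this description is the input of the algorithms below.

We consider the following two problems. Both have the form studied in \cite[Section 3.2]{EK}.
\begin{itemize}
\item[(M)] \emph{Martingale optimal transport.} Two polygonal measures $\nu_1,\nu_2$ on $\R^3$ are given, and $\cX\subset\R^3\times\R^3$ is a rational box containing the product of their supports. The set $\cQ$ consists of the laws of all pairs $(X,Y)$ with $X\sim\nu_1$, $Y\sim\nu_2$ and $\E[Y\mid X]=X$. The set $\cH$ of hedges and their prices are
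\[
h(x,y)=h_1(x)+h_2(y)+h_0(x)\cdot(y-x),\qquad \price(h)=\int h_1\,d\nu_1+\int h_2\,d\nu_2 .
\]
\item[(P)] \emph{Four projections.} Four histograms $\mu_1,\dots,\mu_4$ are given, and $\cX\subset\R^2$ is a rational box containing the product of the supports of $\mu_1$ and $\mu_2$. Let $\pi_1,\dots,\pi_4$ be the maps $x$, $y$, $x+y$, $y-x$. The set $\cQ$ consists of all probability measures $\mu$ with $(\pi_k)_\#\mu=\mu_k$ for every $k$, and
\[
h=\sum_{k=1}^4h_k\circ\pi_k,\qquad\price(h)=\sum_{k=1}^4\int h_k\,d\mu_k .
\]
\end{itemize}
In both cases a hedge is identified with the tuple of its continuous components $h_k$. An \emph{instance} consists of the marginals, the box and a payoff $f$. It is \emph{feasible} if $\cQ\ne\emptyset$. Otherwise $\phi(f)=-\infty$.

\subsection{The values of the superhedging functional}

A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. Duality yields the following standard positive statement.

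\begin{proposition}\label{prop:upper}
For every instance of \textup{(M)} or \textup{(P)},
\begin{equation}\label{eq:dual}
\phi(f)=\inf_{h\in\cH}\Big\{\price(h)+\max_{\cX}(f-h)\Big\}.
\end{equation}
There is an algorithm which, given the instance, lists rational numbers with infimum $\phi(f)$.
\end{proposition}

Fix an effective enumeration of the Turing machines which take no input and may toss a fair coin. Let $\omega_n$ be the probability that the $n$-th machine runs forever. Our main result is the following.

\begin{theorem}\label{thm:main}
For each of the problems \textup{(M)} and \textup{(P)} there are a box $\cX$, a payoff $f$, a polygonal measure $\theta$ on $\cX$, and an algorithm which turns every $n\in\N$ into marginals for which $\cQ\neq\emptyset$,
\[
\phi(f)=\omega_n,\qquad\text{and}\qquad \mu\le 2\theta\quad\text{for all }\mu\in\cQ .
\]
Only the last marginal depends on $n$, and its number of pieces is bounded in $n$. In problem \textup{(P)}, the payoff is a positive multiple of a call $(2x+y-K)^+$.
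\end{theorem}

\begin{theorem}\label{thm:cons}
The following statements hold for each of the problems \textup{(M)} and \textup{(P)}.
\begin{itemize}
\item[(a)] For the box and the payoff of Theorem \ref{thm:main}, no algorithm computes $\phi(f)$ with error less than $1/2$ from all feasible marginals.
\item[(b)] A real number is the value of a feasible instance if and only if it is upper semicomputable.
\item[(c)] Feasibility is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. In particular, it is undecidable whether two polygonal measures on $\R^3$ are in convex order, and whether four histograms are the laws of $X$, $Y$, $X+Y$ and $Y-X$ for some random variables $X,Y$.
\end{itemize}
\end{theorem}

Since the box and the payoff in (a) are fixed, rescaling gives the same statement for a $1$-Lipschitz payoff on the unit cube, with a smaller absolute constant in place of $1/2$.

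\subsection{Reduction to three linear equations}

Let $a_{e,i}:[0,1]\to[0,1]$, for $e=1,\dots,E$ and $i=0,1,2$, be strictly increasing affine maps with rational coefficients. Put $\Lambda_i:=\sum_e(a_{e,i})_\#\lambda$. A \emph{right-hand side} is a triple of measures $0\le\rho_i\le\Lambda_i$ whose densities are step functions with rational values and rational jump points. A \emph{solution} is a family $\alpha=(\alpha_e)$ of measures with $0\le\alpha_e\le\lambda$ and
\begin{equation}\label{eq:three}
\sum_{e=1}^E(a_{e,i})_\#\alpha_e=\rho_i,\qquad i=0,1,2 .
\end{equation}
Theorem \ref{thm:main} is the combination of the next two results.

\begin{proposition}\label{prop:machine}
There are fixed maps $a_{e,i}$ and an algorithm which turns $n\in\N$ and $\chi\in\{0,1\}$ into a right-hand side, with a bounded number of steps, such that
\[
\{\alpha_E:\alpha\text{ is a solution}\}=\{w\lambda: w\in\R,\ \chi\le w\le\omega_n\}.
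\]
\end{proposition}

\begin{proposition}\label{prop:real}
Fix any maps $a_{e,i}$ as above. For each of the problems \textup{(M)} and \textup{(P)} there are a box $\cX$, a payoff $f$, a polygonal measure $\theta$ on $\cX$, and an algorithm which turns every right-hand side into marginals with the following property. There is a map $\alpha\mapsto\mu[\alpha]$ from the set of solutions onto $\cQ$ such that $\mu[\alpha]\le2\theta$ and
\[
\int f\,d\mu[\alpha]=w\qquad\text{whenever }\alpha_E=w\lambda\text{ for a constant }w .
\]
Only the last marginal depends on the right-hand side, and its number of pieces is bounded in terms of the number of steps. In problem \textup{(P)}, $f$ is a positive multiple of $(2x+y-K)^+$.
\end{proposition}

\section{Approximation with multilayer feedforward networks}\label{sec3}

\subsection{Notation}

Fix a positive number of hidden layers. Let $\cH^m$ be the set of hedges whose scalar components are ReLU networks of width $m$ with parameters in $[-m,m]$, plus an arbitrary constant. Following \cite{EK}, and using the $L^2$ penalty, we define
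\begin{align*}
\phi^m(f)&:=\inf\{\price(h):h\in\cH^m,\ h\ge f\text{ on }\cX\},\\
\phi^m_{\theta,\gamma}(f)&:=\inf_{h\in\cH^m}\Big\{\price(h)+\frac\gamma2\int\big((f-h)^+\big)^2\,d\theta\Big\}.
\end{align*}
We write $\phi_{\theta,\gamma}(f)$ for the second expression with $\cH$ in place of $\cH^m$.

\subsection{Convergence}

Theorem \ref{thm:cons}(a) excludes error bounds that can be computed from the data. It would still allow a rate such as $C/\log m$ with an unknown constant $C$. The next result excludes this as well.

\begin{theorem}\label{thm:slow}
For each of the problems \textup{(M)} and \textup{(P)} there are a feasible instance and a polygonal reference measure $\theta$ such that
\begin{equation}\label{eq:pen}
\phi(f)-\frac1\gamma\le\phi_{\theta,\gamma}(f)\le\phi(f)\quad\text{for all }\gamma>0,
\qquad\lim_{\min\{m,\gamma\}\to\infty}\phi^m_{\theta,\gamma}(f)=\phi(f),
\end{equation}
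and such that the following holds for all computable sequences of positive rationals $\varepsilon_m\downarrow0$ and $\gamma_m\uparrow\infty$.
\begin{itemize}
\item[(a)] If $(b_m)$ is any computable sequence of reals with $b_m\ge\phi(f)$, then $b_m>\phi(f)+\varepsilon_m$ for all large $m$.
\item[(b)] One has $\phi^m(f)\ge\phi^m_{\theta,\gamma_m}(f)>\phi(f)+\varepsilon_m$ for all large $m$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) concerns global minima with exact integrals, so neither training nor sampling causes the error. The reference measure does not cause it either, since every element of $\cQ$ has a density of at most $2$ with respect to $\theta$. The proof gives \eqref{eq:pen} for all instances of Theorem \ref{thm:main}. Hence, for fixed $\gamma\ge2$, even the regularized value $\phi_{\theta,\gamma}(f)$ cannot be computed with error less than $1/4$.
\end{remark}

\section{Examples and open cases}\label{sec4}

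\subsection{Relaxation of the martingale constraint}

Another way to approximate (M) is to maximize
\[
\E f(X,Y)-R\,\E\big|\E[Y\mid X]-X\big|
\]
over all couplings of $\nu_1$ and $\nu_2$. The maximum $b_R$ is at least $\phi(f)$. It is Lipschitz in the marginals for the $1$-Wasserstein distance, with constant $R+\operatorname{Lip}(f)$ \cite[Proposition 3.3]{MW}. By discretizing the marginals one sees that $(b_R)_{R\in\N}$ is a computable sequence. Theorem \ref{thm:slow}(a) shows that, for one pair of polygonal marginals on $\R^3$, the gap $b_R-\phi(f)$ eventually exceeds every computable sequence that decreases to zero.

\subsection{Comparison of experiments}

Take two polygonal measures on $\R^3$ with the same mean. An injective rational affine map sends their supports into the simplex of probability vectors on four states, and their mean to its centre. Each image measure is the law under $\lambda$ of a piecewise affine map $p=(p_1,\dots,p_4)$. It is therefore the law of the posterior, under the uniform prior, of the experiment with densities $4p_1,\dots,4p_4$ on $[0,1]$. By Blackwell's theorem \cite{B}, one experiment is more informative than another exactly if these laws are in convex order. So Theorem \ref{thm:cons}(c) shows that Blackwell's order is undecidable for experiments with four states and rational piecewise affine densities.

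\subsection{Open cases}

Our instances are degenerate. All elements of $\cQ$ live on finitely many segments, and the marginals in (M) are singular. We do not know whether (M) is computable for marginals with piecewise constant Lebesgue densities. The convex order of polygonal measures on the line is decidable, since it amounts to comparing two piecewise quadratic functions, and (P) with two projections is classical optimal transport. The intermediate cases, (M) in $\R^2$ and (P) with three projections, remain open.

\section{Proofs}\label{sec5}

\subsection{Proof of Proposition \ref{prop:upper}}

For a probability measure $\mu$ on $\cX$, the infimum over $h\in\cH$ of $\price(h)+\int(f-h)\,d\mu$ is $\int f\,d\mu$ if $\mu\in\cQ$, and $-\infty$ otherwise. This expression is affine and continuous in each of $h$ and $\mu$, and the probability measures on $\cX$ form a weakly compact convex set. The minimax theorem \cite{Sion} gives \eqref{eq:dual}. By the Weierstrass theorem, the components of $h$ may be restricted to polynomials with rational coefficients. These can be enumerated, and for each choice the expression in braces in \eqref{eq:dual} can be approximated from above to any accuracy. \qed

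\subsection{Proof of Proposition \ref{prop:machine}}

1) \emph{The machine.} We use the counter machine from (A1) in Appendix \ref{app}. Its configurations are pairs $(q,N)$, where $q$ belongs to a finite set of states and $N\ge1$ is an integer. There are distinct primes $p_1,\dots,p_k$, and each state $q$ carries one of the following instructions.
\begin{itemize}
\item[] \emph{Multiply:} go to $(q',p_iN)$.
\item[] \emph{Divide:} go to $(q',N/p_i)$ if $p_i$ divides $N$, and to $(q'',N)$ otherwise.
\item[] \emph{Toss:} go to $(q',N)$ or $(q'',N)$, each with probability $1/2$.
\item[] \emph{Stop.}
\end{itemize}
Here $i,q',q''$ depend on $q$. Let $V(q,N)$ be the probability of never stopping from $(q,N)$. The initial state $q_0$ satisfies $V(q_0,2^n)=\omega_n$. For $i=0,\dots,k$, let $S_i$ be the set of all products of powers of the primes $p_j$ with $j\neq i$. Thus $S_0$ uses all $k$ primes, and $1\in S_i$ for all $i$. Put $P:=1+\max_jp_j$.

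Consider Borel functions $z,g_0,\dots,g_k,(u_q),w$ from $[0,1]$ to $[0,1]$. We impose the following conditions for almost every $t$ in the stated interval, or in $[0,1]$ if none is stated. First,
\begin{equation}\label{eq:guard}
\begin{aligned}
z(t)&\le\tfrac12z(2t-1)&&\text{on }[\tfrac12,1],\\
g_i(t)&\le Pz(t),\\
g_i(t)&\le p_j\,g_i(p_jt)&&\text{on }[0,1/p_j],\text{ for }j\ne i .
\end{aligned}
\end{equation}
Second, according to the instruction of $q$,
\begin{equation}\label{eq:rules}
\begin{aligned}
&\text{multiply:}& u_q(t)&\le u_{q'}(t/p_i)+g_0(t),\\
&\text{divide:}& u_q(t)&\le u_{q'}(p_it)+g_0(p_it)\quad\text{on }[0,1/p_i],\\
&& u_q(t)&\le u_{q''}(t)+g_i(t),\\
&\text{toss:}& u_q(t)&\le\tfrac12u_{q'}(t)+\tfrac12u_{q''}(t),\\
&\text{stop:}& u_q(t)&\le0 .
\end{aligned}
\end{equation}
Third,
\begin{equation}\label{eq:out}
w(\tfrac t2)=w(t)=w(\tfrac{t+1}2),\qquad w(t)\ge\chi,\qquad
w(t)\le u_{q_0}(t)\ \text{ on }\big[\tfrac1{2^n+1},\tfrac1{2^n}\big].
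\end{equation}
By the two equalities, $w$ has the same average over every dyadic interval. So it is almost everywhere constant. In steps 2) and 3) we show that the constants which occur are exactly those with $\chi\le w\le\omega_n$.

\medskip
2) \emph{Upper bound.} For a function $u$ and an integer $N\ge1$, put $\bar u(N):=\esslimsup_{t\uparrow1/N}u(t)$. Iterating the first line of \eqref{eq:guard} gives $z\le2^{-r}$ almost everywhere on $[1-2^{-r},1]$ for each $r\in\N$. Hence $\bar z(1)=0$ and $\bar g_i(1)=0$. The third line gives $\bar g_i(p_jN)\le p_j\bar g_i(N)$ for $j\ne i$. Therefore $\bar g_i=0$ on $S_i$.

Started from $(q_0,2^n)$, the machine keeps $N$ in $S_0$. If $N\in S_0$, then either $N/p_i\in S_0$ or $N\in S_i$. It now follows from \eqref{eq:rules} that $\bar u_q(N)$ is at most its expected value after one step, and that it vanishes at stopping states. Since $\bar u_q\le1$, the number $\bar u_{q_0}(2^n)$ is at most the probability of not stopping within $r$ steps, for every $r$. Thus $w\le\bar u_{q_0}(2^n)\le\omega_n$.

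\medskip
3) \emph{Attainment.} Let $w$ be a constant with $\chi\le w\le\omega_n$. For $t\in(0,1]$ set
\[
z(t):=1-t,\qquad u_q(t):=V(q,\lfloor1/t\rfloor),
\]
\[
g_i(t):=\min\big(\{1\}\cup\{PN(1-Nt):N\in S_i,\ Nt\le1\}\big).
\]
Then \eqref{eq:out} holds. So does \eqref{eq:guard}, because $1\in S_i$ and $p_jS_i\subseteq S_i$ for $j\ne i$. If $g_i(t)<1$, there is $N\in S_i$ with $0\le1-Nt<1/(PN)$, and then
\begin{equation}\label{eq:near}
0\le\frac1t-N=\frac{N(1-Nt)}{Nt}<\frac{1/P}{1-1/P}=\frac1{\max_jp_j}.
\end{equation}
The first three inequalities in \eqref{eq:rules} are trivial where their last term equals $1$. Elsewhere we use \eqref{eq:near}.
\begin{itemize}
\item If $g_0(t)<1$, then $\lfloor1/t\rfloor=N$ and $\lfloor p_i/t\rfloor=p_iN$ for some $N$.
\item If $g_0(p_it)<1$, then $\lfloor1/(p_it)\rfloor=N$ and $\lfloor1/t\rfloor=p_iN$ for some $N$.
\item If $g_i(t)<1$, then $\lfloor1/t\rfloor\in S_i$ is not divisible by $p_i$.
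\end{itemize}
In each case the inequality compares the values of $V$ at a configuration and at its unique successor, and these are equal. The inequalities for tossing and stopping hold by the definition of $V$.

\medskip
4) \emph{One equation.} Extend the unknown functions by zero to $\R$, and write each equality as two inequalities. Every condition then has the form
\[
F(t):=\sum_rc_r\,v_r(\ell_r^{-1}(t))\le c\quad\text{for almost every }t\in I .
\]
Here the $v_r$ are among the unknowns, the $c_r$ are rational, the $\ell_r$ are strictly increasing rational affine maps, and $c\in\{0,-1\}$. Only $c$ and $I$ can depend on $(n,\chi)$. Choose a rational interval $J=\ell([0,1])$, with $\ell$ increasing and affine, which contains $[0,1]$ and all $\ell_r([0,1])$. Put $C:=1+\sum_r|c_r|$. The condition holds if and only if there is a further unknown $v:[0,1]\to[0,1]$ with
\[
F+2C\,v\circ\ell^{-1}=c\,1_I+C\,1_{J\setminus I}\qquad\text{almost everywhere on }\R .
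\]
The function $v\circ\ell^{-1}$ is the density of $\ell'\cdot\ell_\#(v\lambda)$, and likewise for the other terms. After clearing denominators and repeating terms, we obtain an equation between measures with coefficients $\pm1$. We move the finitely many equations to disjoint subintervals of $[0,1]$ by increasing rational affine maps, and add them. With all unknowns renamed $v_1,v_2,\dots$, the conditions \eqref{eq:guard}--\eqref{eq:out} become
\begin{equation}\label{eq:one}
\sum_{\tau=1}^T\epsilon_\tau\,(\ell_\tau)_\#(v_{j(\tau)}\lambda)=\sigma,
\qquad\epsilon_\tau\in\{+1,-1\},\quad\ell_\tau:[0,1]\to[0,1].
\end{equation}
Only the signed measure $\sigma$ depends on $(n,\chi)$. Its density is a rational step function with a bounded number of steps, and it can be computed from $(n,\chi)$. We number the terms so that $v_{j(T)}=w$.

Let $\Lambda^\pm:=\sum_{\epsilon_\tau=\pm1}(\ell_\tau)_\#\lambda$. Each of the original conditions can be satisfied on its own, and the corresponding equations occupy disjoint intervals. Hence
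\begin{equation}\label{eq:range}
-\Lambda^-\le\sigma\le\Lambda^+ .
\end{equation}

\medskip
5) \emph{Three equations.} Let $\tau\mapsto\tau'$ be a permutation of $\{1,\dots,T\}$ whose cycles are the level sets of $j(\cdot)$. We take $E=2T$ indices $e=(\tau,\pm)$, with $(\tau,+)$ for $\tau=T$ as the last one, and set
\[
a_{(\tau,\pm),0}(t):=2\tau+t,\qquad a_{(\tau,+),1}(t):=2\tau+t,\qquad a_{(\tau,-),1}(t):=2\tau'+t,
\]
\[
a_{(\tau,\pm),2}(t):=\ell_\tau(t)+1\mp\epsilon_\tau .
\]
Let $\rho_0=\rho_1$ be Lebesgue measure on $\bigcup_\tau[2\tau,2\tau+1]$. Let $\rho_2$ be $\Lambda^-+\sigma$ on $[0,1]$, and the translate of $\Lambda^+-\sigma$ on $[2,3]$. Then $0\le\rho_i\le\Lambda_i$, where for $i=2$ we use \eqref{eq:range}.

The equations \eqref{eq:three} for $i=0,1$ say that $\alpha_{(\tau,+)}+\alpha_{(\tau,-)}=\lambda=\alpha_{(\tau',+)}+\alpha_{(\tau,-)}$ for all $\tau$. Equivalently,
\[
\alpha_{(\tau,+)}=v_{j(\tau)}\lambda,\qquad\alpha_{(\tau,-)}=(1-v_{j(\tau)})\lambda
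\]
for some functions $v_j$ with values in $[0,1]$. Given this, the equation for $i=2$ is equivalent to \eqref{eq:one}, both on $[0,1]$ and on $[2,3]$. Moreover $\alpha_E=w\lambda$. Rescaling the target line by the factor $1/(2T+1)$ brings all ranges into $[0,1]$. \qed

\subsection{Proof of Proposition \ref{prop:real} for problem (M)}

The index $i$ is read modulo $3$. We write $\R^3=\R^2\times\R$ and call the last coordinate the \emph{height}. On $\R^2$ we use the inner product $\langle\cdot,\cdot\rangle$ for which
\[
v_0:=(1,0),\qquad v_1:=(0,1),\qquad v_2:=(-1,-1)
\]
are unit vectors with $\langle v_i,v_j\rangle=-1/2$ for $i\ne j$. The vectors $d_i:=v_{i+1}-v_{i+2}$ satisfy
\begin{equation}\label{eq:d}
\langle v_i,d_i\rangle=0,\qquad|\langle v_j,d_i\rangle|\le\tfrac32,\qquad d_i+d_{i+1}=v_{i+1}-v_i .
\end{equation}
Extend $a_{e,i}$ to an affine map of $\R$, and put $r_{e,i}:=1/a_{e,i}'\ge1$ and $J_{e,i}:=a_{e,i}^{-1}([0,1])\supseteq[0,1]$. We will choose positive rationals $\delta<1$, $M>\max r_{e,i}$ and $\eta$, in this order, with $\delta$ and $\eta$ small and $M$ large. Set $c_{e,i}:=r_{e,i}(1+\eta\,a_{e,i}(0))$.

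\medskip
1) \emph{Levels.} For $k=1,\dots,2E$ we define a subset of the plane at height $k$, called level $k$, and a function $\psi$ on it. Level $2e-1$ consists of six segments:
\[
y^\pm_{e,i}(t):=(1+\eta t)(r_{e,i}v_i\pm\delta d_i),\qquad
\psi:=(1+\eta t)c_{e,i}+\tfrac12\eta^2t^2,\qquad t\in J_{e,i}.
\]
Level $2e$ consists of six segments and three points:
\begin{align*}
z_i^\pm(s)&:=(M+\eta s)v_i\pm\delta d_i,&\psi&:=M+\eta s+\tfrac12\eta^2s^2,\qquad s\in[0,1],\\
b_{e,i}&:=(r_{e,i}-\delta)v_i,&\psi&:=c_{e,i}.
\end{align*}
For small $\eta$ the components of each level are disjoint, and $1+\eta t\ge1/2$ on all $J_{e,i}$. By \eqref{eq:d},
\begin{equation}\label{eq:parallel}
\begin{aligned}
y^+_{e,i}(t)-y^-_{e,i}(t)&=(1+\eta t)\big(z_i^+(s)-z_i^-(s)\big),\\
y^+_{e,i}(t)-y^-_{e,i+1}(t)&=(1+\eta t)\big(b_{e,i}-b_{e,i+1}\big).
\end{aligned}
\end{equation}

\medskip
2) \emph{Links.} A link is a trapezoid with two corners on each of two adjacent levels, together with a \emph{slope} $\xi\in\R^2$. There are two kinds.
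\begin{itemize}
\item The \emph{sum link} $(k,i,s)$, for $1\le k<2E$ and $s\in[0,1]$, joins the levels $k$ and $k+1$. On the even one of these levels, its corners are $z_i^\pm(s)$. On the odd one, say $2e-1$, they are $y^\pm_{e,i}(t)$ with $t=a_{e,i}^{-1}(s)$. Its slope is $\xi=(1+\eta s)v_i$.
\item The \emph{ring link} $(e,i,t)$, for $t\in[0,1]$, has the corners $y^+_{e,i}(t)$, $y^-_{e,i+1}(t)$ on level $2e-1$ and $b_{e,i}$, $b_{e,i+1}$ on level $2e$. Its slope is the solution $\xi$ of
\begin{equation}\label{eq:slope}
\langle\xi,r_{e,i}v_i+\delta d_i\rangle=c_{e,i}+\eta t,\qquad
\langle\xi,r_{e,i+1}v_{i+1}-\delta d_{i+1}\rangle=c_{e,i+1}+\eta t,
\end{equation}
which exists and is unique for small $\delta$.
\end{itemize}
The sum links will add up the terms of \eqref{eq:three}. The ring links will ensure that the same $\alpha_e$ enters all three equations. We claim that the parameters can be chosen so that, for every link,
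\begin{equation}\label{eq:expose}
\text{on each of its two levels, }\Phi:=\langle\xi,\cdot\rangle-\psi\text{ is maximal exactly at its two corners.}
\end{equation}

First consider the components which contain the corners. For either kind of link, on a segment containing a corner $y^\pm(t)$, the value of $\Phi$ at the parameter $t'$ is
\[
(1+\eta t')\,\eta t-\tfrac12\eta^2t'^2 .
\]
For a sum link, the value of $\Phi$ at $z_i^\pm(s')$ is $\eta sM+\eta^2(ss'-\frac12s'^2)$. These expressions have unique maxima at $t'=t$ and $s'=s$, with equal values at the two corners. For a ring link, \eqref{eq:parallel} and \eqref{eq:slope} give $\langle\xi,b_{e,i}-b_{e,i+1}\rangle=c_{e,i}-c_{e,i+1}$, so that $\Phi(b_{e,i})=\Phi(b_{e,i+1})$.

It remains to show that $\Phi$ is strictly smaller on the other components. By continuity and compactness it suffices to check this for $\eta=0$, when each segment is a point. We omit the index $e$. For a sum link, $\xi=v_i$ and $\Phi=0$ at the corners. Further, $\Phi(b_i)=-\delta$, and for $j\ne i$,
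\[
\Phi(y_j^\pm)\le-\tfrac32(r_j-\delta)<0,\qquad\Phi(z_j^\pm)\le-\tfrac32(M-\delta)<0,\qquad\Phi(b_j)<-r_j .
\]
For a ring link, $\xi\to-2v_{i+2}$ as $\delta\to0$. Hence $\langle\xi,d_i\rangle\to3$ and $\langle\xi,d_{i+1}\rangle\to-3$. On the odd level, $\Phi=0$ at the corners, while for small $\delta$,
\[
\Phi(y_i^-)=-2\delta\langle\xi,d_i\rangle<0,\qquad\Phi(y_{i+1}^+)=2\delta\langle\xi,d_{i+1}\rangle<0 .
\]
Moreover, $\Phi(y_{i+2}^\pm)$ and $\Phi(b_{i+2})$ tend to $-3r_{i+2}$, whereas $\Phi(b_i)=\Phi(b_{i+1})$ tends to $0$. Finally, for small $\delta$ we have $\langle\xi,v_j\rangle<1$ for all three $j$. For $j=i,i+1$ this follows from \eqref{eq:slope} and the signs just found, and for $j=i+2$ the limit is $-2$. Fix such a $\delta$. Then
\[
\Phi(z_j^\pm)=M(\langle\xi,v_j\rangle-1)\pm\delta\langle\xi,d_j\rangle<\Phi(b_i)
\]
for large $M$. This proves \eqref{eq:expose} for small $\eta>0$.

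The \emph{centre} of a link is the mean of its four corners in $\R^3$. As $\delta,\eta\to0$, the horizontal part of the centre of the ring link $(e,i,t)$ tends to $\frac12(r_{e,i}v_i+r_{e,i+1}v_{i+1})$. We may therefore also assume that ring links with the same $e$ and different $i$ have different centres.

\medskip
3) \emph{The marginals.} Let $\kappa:=2\sum_{e,i}r_{e,i}$. Give each family of sum links the weight $\kappa\,ds$ and each family of ring links the weight $dt$. Let $Z$ be the total weight. Draw a link with the normalized weights, and then one of its corners uniformly. Let $\theta$ be the joint law of the centre and this corner. It is a polygonal martingale law on $\R^3\times\R^3$. Let $\cX$ be a rational box containing its support, and let $\theta_1,\theta_2$ be its marginals. Define
\[
\nu_1:=\theta_1,\qquad
\nu_2:=\theta_2+\frac1Z\sum_{i=0}^2\big((z_i^+,2E)_\#\sigma_i-(z_i^-,2E)_\#\sigma_i\big),
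\qquad\sigma_i:=\tfrac14\Lambda_i-\tfrac12\rho_i .
\]
We have $|\sigma_i|\le\Lambda_i/4\le\kappa\lambda/4$, and $Z\theta_2$ equals the image of $\kappa\lambda/4$ on each segment of the top level. So $\nu_2$ is a polygonal probability measure. The height has the same law under $\nu_2$ as under $\theta_2$, and $\int\psi\,d\nu_2=\int\psi\,d\theta_2$.

\medskip
4) \emph{Every martingale coupling follows the links.} Let the law of $(X,Y)$ belong to $\cQ$. On an extension of the probability space, choose a link $L$ which is distributed according to the normalized weights, has centre $X$, and is conditionally independent of $Y$ given $X$. Then $\E[Y\mid L]=X$. Write $X=(X',X_3)$ and $Y=(Y',Y_3)$.

The height $Y_3$ is an integer and $X_3$ is an odd multiple of $1/2$, so $|Y_3-X_3|\ge1/2$. The quantity $\E(Y_3-X_3)^2=\E Y_3^2-\E X_3^2$ has the same value as under $\theta$, namely $1/4$. Hence $Y$ lies on one of the two levels of $L$. By the martingale property, each has conditional probability $1/2$ given $L$.

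Let $\xi_L$ be the slope of $L$, and let $H_k(\xi)$ be the maximum of $\langle\xi,\cdot\rangle-\psi$ on level $k$. The random variable
\[
\Delta:=H_{Y_3}(\xi_L)-\langle\xi_L,Y'\rangle+\psi(Y)
\]
is nonnegative, and
\[
\E\Delta=\tfrac12\E\big[H_{X_3-1/2}(\xi_L)+H_{X_3+1/2}(\xi_L)\big]-\E\langle\xi_L,X'\rangle+\int\psi\,d\theta_2 .
\]
The same formula applies when $Y$ is a uniformly chosen corner of $L$, and then $\Delta=0$ by \eqref{eq:expose}. So the right side vanishes. By \eqref{eq:expose} again, $Y$ is almost surely a corner of $L$. Each corner has conditional probability at most $1/2$. Thus every element of $\cQ$ is bounded by $2\theta$.

\medskip
5) \emph{The balance equations.} By \eqref{eq:parallel}, the distributions on the corners of a link whose mean is the centre form a one-parameter family. For the sum link $(k,i,s)$, the masses are
\[
\frac14\pm\frac{F_{k,i}(s)}\kappa\ \text{ at }z_i^\pm(s),\qquad
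\frac14\mp\frac{F_{k,i}(s)}{\kappa(1+\eta t)}\ \text{ at }y^\pm_{e,i}(t).
\]
They are nonnegative whenever $|F_{k,i}|\le\kappa/8$. For the ring link $(e,i,t)$, the masses at $b_{e,i}$, $b_{e,i+1}$, $y^+_{e,i}(t)$, $y^-_{e,i+1}(t)$ are, in this order,
\[
\frac14+G_{e,i}(t),\qquad\frac14-G_{e,i}(t),\qquad\frac14-\frac{G_{e,i}(t)}{1+\eta t},\qquad\frac14+\frac{G_{e,i}(t)}{1+\eta t}.
\]
Since $t\ge0$, they are nonnegative exactly if $|G_{e,i}|\le1/4$.

By step 4), the elements of $\cQ$ are the laws obtained from measurable functions $F_{k,i}$, $G_{e,i}$ for which all masses are nonnegative and the second marginal is $\nu_2$. Put $F_{0,i}:=0$. We compare the second marginal with $\nu_2$ on each component. On the segments $y^+_{e,i}$ and $y^-_{e,i}$ the common factor $1/(1+\eta t)$ cancels, and the two conditions are
\begin{equation}\label{eq:bal1}
(F_{2e-2,i}+F_{2e-1,i})\lambda=-(a_{e,i})_\#(G_{e,i}\lambda)=-(a_{e,i})_\#(G_{e,i-1}\lambda).
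\end{equation}
In particular, $G_{e,i}=:G_e$ does not depend on $i$. The condition at the atom $b_{e,i}$ is $\int(G_{e,i}-G_{e,i-1})\,d\lambda=0$, which then holds automatically. On the segments $z_i^\pm$ of the even levels the conditions are
\begin{equation}\label{eq:bal2}
F_{2e-1,i}+F_{2e,i}=0\quad\text{for }e<E,\qquad F_{2E-1,i}\,\lambda=\sigma_i .
\end{equation}
For any functions $G_e$ with $|G_e|\le1/4$, the conditions \eqref{eq:bal1} and the first part of \eqref{eq:bal2} determine the $F_{k,i}$ uniquely. They give
\[
F_{2e-1,i}\,\lambda=-\sum_{e'\le e}(a_{e',i})_\#(G_{e'}\lambda),
\]
and hence $|F_{k,i}|\le\frac14\sum_er_{e,i}\le\kappa/8$. Put $\alpha_e:=(\frac12+2G_e)\lambda$. The bound $|G_e|\le1/4$ becomes $0\le\alpha_e\le\lambda$, and the last condition in \eqref{eq:bal2} becomes \eqref{eq:three}. This defines a map $\alpha\mapsto\mu[\alpha]$ from the solutions onto $\cQ$.

\medskip
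6) \emph{The payoff.} Let $\Gamma\subset\R^6$ be the segment formed by the centres of the ring links $(E,0,t)$, paired with the corner $(b_{E,0},2E)$. The only other links with this corner are the ring links $(E,2,t)$, and they have different centres. So $\Gamma$ is disjoint from all other pieces of $\theta$, and
\[
\mu[\alpha](\Gamma)=\frac1Z\int\Big(\frac14+G_E\Big)\,d\lambda=\frac{\alpha_E([0,1])}{2Z}.
\]
The distance to $\Gamma$ in the maximum norm is a maximum of finitely many rational affine functions. For a large integer $C$, the payoff $f:=2Z(1-C\operatorname{dist}_\infty(\cdot,\Gamma))^+$ vanishes on the other pieces. Hence $\int f\,d\mu[\alpha]=\alpha_E([0,1])$. \qed

\subsection{Proof of Proposition \ref{prop:real} for problem (P)}

1) \emph{Twelve segments for each unknown.} Put $o_e:=1000\cdot2^e$. For $c\in\{0,1\}$, $i,j\in\{0,1,2\}$ and $t\in[0,1]$, let
\[
x_{e,c,j}(t):=o_e+100c+10j+t,\qquad y_{e,c,i}(t):=o_e-100c+30i+t+a_{e,i}(t).
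\]
An \emph{index} is a tuple $\iota=(e,c,i,j)$ with $j=i$ or $j\equiv i+1\pmod 3$. It defines the segment $\Gamma_\iota:=(x_{e,c,j},y_{e,c,i})$. Along this segment,
\begin{align}
x+y&=2o_e+10(3i+j)+2t+a_{e,i}(t)=:s_{e,i,j}(t),\nonumber\\
y-x&=-200c+10(3i-j)+a_{e,i}(t).\label{eq:diff}
\end{align}
Distinct maps $x_{e,c,j}$ have disjoint ranges. The same holds for the maps $y_{e,c,i}$ and for the maps $s_{e,i,j}$. Call $\iota$ \emph{even} if $c=1$ and $j=i$, or if $c=0$ and $j\ne i$. Call it \emph{odd} otherwise. For any measures $0\le\alpha_e\le\lambda$, define the probability measure
\[
\mu[\alpha]:=\frac1{6E}\Big(\sum_{\iota\text{ even}}(\Gamma_\iota)_\#\alpha_e+\sum_{\iota\text{ odd}}(\Gamma_\iota)_\#(\lambda-\alpha_e)\Big).
\]
Let $\theta$ be this measure for $\alpha_e=\lambda/2$, and let $\cX$ be a rational box containing its support. Then $\mu[\alpha]\le2\theta$. Each of the maps $x_{e,c,j}$, $y_{e,c,i}$ and $s_{e,i,j}$ belongs to exactly one even and one odd index. Hence the first three projections of $\mu[\alpha]$ do not depend on $\alpha$. We take them as $\mu_1,\mu_2,\mu_3$. They are histograms.

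\medskip
2) \emph{Every measure $\mu$ with these three projections has the form $\mu[\alpha]$.} For $\mu$-almost every $(x,y)$, the numbers $x$, $y$ and $x+y$ lie in the ranges of some $x_{e,c,j}$, $y_{e',c',i}$ and $s_{e'',i'',j''}$. Then
\[
(o_e+o_{e'}-2o_{e''})+100(c-c')+10(3i+j-3i''-j'')
\]
has absolute value at most $3$, so it is zero. The first term is a multiple of $1000$, the second is $0$ or $\pm100$, and the third has absolute value at most $80$. Hence all three vanish. This gives $e=e'=e''$, $c=c'$ and $(i,j)=(i'',j'')$. Thus $(x,y)=(x_{e,c,j}(t),y_{e,c,i}(t'))$ for an index $(e,c,i,j)$ and some $t,t'\in[0,1]$.

With $\beta:=1+a_{e,i}'$, define functions on the supports of $\mu_1,\mu_2,\mu_3$ by
\[
h_1(x_{e,c,j}(t)):=t^2,\qquad h_2(y_{e,c,i}(t)):=\beta t^2,\qquad h_3(s_{e,i,j}(t)):=-(1+\beta)t^2 .
\]
At the point above, $x+y=s_{e,i,j}\big(\frac{t+\beta t'}{1+\beta}\big)$. Therefore
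\[
h_1(x)+h_2(y)+h_3(x+y)=\frac\beta{1+\beta}(t-t')^2 .
\]
The left side has the same integral under $\mu$ as under $\theta$, which is zero. So $t=t'$ almost everywhere, and $6E\mu=\sum_\iota(\Gamma_\iota)_\#\alpha_\iota$ for some nonnegative measures $\alpha_\iota$ on $[0,1]$.

If two indices share one of the maps $x_{e,c,j}$, $y_{e,c,i}$, $s_{e,i,j}$, then their measures add up to $\lambda$. For fixed $(e,c)$, the maps of the first two types connect the six indices in a cycle. The maps $s_{e,i,j}$ connect the two cycles with the same $e$. Each connection joins an even and an odd index. Hence all even indices with a given $e$ carry the same measure $\alpha_e$, and all odd ones carry $\lambda-\alpha_e$.

\medskip
3) \emph{The fourth marginal.} By \eqref{eq:diff}, the fourth projection of $6E\mu[\alpha]$ lives on twelve disjoint unit intervals, one for each admissible $(c,i,j)$. On such an interval it is a translate of
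\[
\sum_e(a_{e,i})_\#\alpha_e\quad\text{in the even case},\qquad
\Lambda_i-\sum_e(a_{e,i})_\#\alpha_e\quad\text{in the odd case}.
\]
Define $6E\mu_4$ in the same way, with $\rho_i$ in place of the sum. Since $0\le\rho_i\le\Lambda_i$, the measure $\mu_4$ is a histogram. By step 2), $\cQ=\{\mu[\alpha]:\alpha\text{ is a solution}\}$.

\medskip
4) \emph{The payoff.} On $\Gamma_\iota$ one has $2x+y=3o_e+100c+20j+30i+3t+a_{e,i}(t)$. With $K:=3o_E+200$, the call $(2x+y-K)^+$ vanishes on all segments except the one with the even index $(E,1,2,2)$. Its integral under $\mu[\alpha]$ is
\[
\frac1{6E}\int\big(3t+a_{E,2}(t)\big)\,\alpha_E(dt).
\]
For $\alpha_E=w\lambda$, this is $w$ times a fixed positive rational. Dividing the call by this number gives $f$. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:cons}}

Theorem \ref{thm:main} follows by applying Proposition \ref{prop:real} to the system of Proposition \ref{prop:machine} with $\chi=0$. We turn to Theorem \ref{thm:cons}.

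(a) For a machine which never tosses a coin, $\omega_n$ is $0$ if it halts and $1$ otherwise. An approximation with error less than $1/2$ would decide the halting problem.

(b) Necessity is Proposition \ref{prop:upper}. Conversely, let $r$ be upper semicomputable. Adding an integer to the payoff shifts the value, so we may assume that $r\in[0,1]$. Choose a computable sequence of rationals $r_j\downarrow r$. Consider the machine which generates the binary digits of a uniform random number $U$, and stops as soon as the number formed by the first $j$ digits exceeds $r_j$. It stops exactly if $U>r$. So it runs forever with probability $r$, and Theorem \ref{thm:main} applies.

(c) For $f=0$, the value is $0$ if $\cQ\ne\emptyset$ and $-\infty$ otherwise. Thus the marginals are infeasible exactly if the algorithm of Proposition \ref{prop:upper} lists a negative number. So feasibility is a $\Pi^0_1$ property. For hardness, apply the two propositions with $\chi=1$ to a machine which never tosses a coin. The resulting marginals are feasible if and only if it does not halt. By Strassen's theorem \cite{S}, feasibility in (M) is equivalent to the convex order of $\nu_1$ and $\nu_2$. \qed

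\subsection{Proof of Theorem \ref{thm:slow}}

Let $\Omega$ be the number from (A2). As in the proof of Theorem \ref{thm:cons}(b), there is $n$ with $\omega_n=1-\Omega$. We use the corresponding instance and the measure $\theta$ of Theorem \ref{thm:main}.

\medskip
1) Let $\mu\in\cQ$ and $\varrho:=d\mu/d\theta\le2$, so that $\int\varrho^2\,d\theta\le2$. The inequality $\frac\gamma2(x^+)^2\ge x\varrho-\varrho^2/(2\gamma)$ and the identity $\price(h)=\int h\,d\mu$ give
\[
\price(h)+\frac\gamma2\int\big((f-h)^+\big)^2\,d\theta\ge\int f\,d\mu-\frac1\gamma\qquad\text{for all }h\in\cH .
\]
The penalty vanishes if $h\ge f$. Hence $\phi_{\theta,\gamma}(f)\le\phi(f)$ by \eqref{eq:dual}, and
\begin{equation}\label{eq:sandwich}
\phi(f)-\frac1\gamma\le\phi_{\theta,\gamma}(f)\le\phi^m_{\theta,\gamma}(f)\le\phi^m(f).
\end{equation}
ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \cite{LLPS}, and further layers can represent the identity. So \eqref{eq:dual} implies $\phi^m(f)\downarrow\phi(f)$. This proves \eqref{eq:pen}, which is a special case of the results of \cite{EK}.

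\medskip
2) We prove (a). Compute integers $m_1<m_2<\dots$ with $\varepsilon_{m_k}\le2^{-k}$, and rationals $q_k$ within $2^{-k}$ of $\min_{m\le m_{k+1}}b_m$. Suppose that $b_m\le\phi(f)+\varepsilon_m$ for some $m\in[m_k,m_{k+1}]$. Then this minimum lies in $[\phi(f),\phi(f)+2^{-k}]$. So $\Omega$ lies in the open interval of radius $2^{2-k}$ around $1-q_k$. By (A2), this happens for only finitely many $k$.

\medskip
3) We prove (b). Given $m$, one can compute a rational bound $C$ on $|f-h|$ over $\cX$ which is valid for all $h\in\cH^m$ with additive constant zero. As a function of the additive constant $a$, the objective of $\phi^m_{\theta,\gamma}(f)$ has the derivative $1-\gamma\int(f-h-a)^+\,d\theta$. So $a$ can be restricted to $[-C-1/\gamma,C]$. Thus $\phi^m_{\theta,\gamma_m}(f)$ is the minimum of a computable function over a rational box, uniformly in $m$. By (A3), these values form a computable sequence. By \eqref{eq:sandwich}, we may apply (a) to $b_m:=\phi^m_{\theta,\gamma_m}(f)+1/\gamma_m$ and the sequence $\varepsilon_m+1/\gamma_m$. This gives the claim. \qed

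\appendix
\section{Facts from computability theory}\label{app}

A sequence of reals $(b_m)$ is \emph{computable} if an algorithm, given $m$ and $k$, returns a rational within $2^{-k}$ of $b_m$. Besides the undecidability of the halting problem, we use the following facts.
\begin{itemize}
\item[(A1)] A machine with finitely many counters, which can increment a counter, or test it for zero and otherwise decrement it, can simulate a universal Turing machine step by step \cite[Chapters 11 and 14]{M}. A coin toss of the simulated machine is simulated by a coin toss. Hence there is one counter machine with a coin which, started with $n$ in its first counter and $0$ in the others, runs forever with probability $\omega_n$. Writing the counter values as the exponents of the primes $p_1=2,p_2,\dots,p_k$ in an integer $N$ gives the form used in Section \ref{sec5}.
\item[(A2)] Chaitin's number $\Omega\in(0,1)$ is the supremum of a computable sequence of rationals and is Martin-L\"of random \cite{C}. By Solovay's characterization of randomness \cite[Section 6.2]{DH}, it lies in only finitely many members of any computable sequence of open rational intervals with summable lengths.
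\item[(A3)] The integral of a computable function over $[0,1]$, and its minimum over a rational box, are computable, uniformly in parameters \cite{Wei}. For the functions used here this follows from evaluation on a grid, since they have explicit Lipschitz bounds.
\end{itemize}

\end{document}
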